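# Tractable Least Squares and Intractable Minimax Estimation with Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over a large convex class can miss the minimax rate, and it has been open whether an efficient estimator can always make up the difference. We give two negative answers. First, for every entropy exponent $\alpha>2$, we exhibit explicit convex classes on which least squares is a semidefinite program but, under the planted clique conjecture, every polynomial-time estimator misses the minimax rate by a power of the sample size $n$. Second, without any conjecture, we determine up to logarithmic factors the best risk attainable by refitting a least squares solver $Q$ times on synthetic targets. Even $\exp(\sqrt n/\log n)$ refits improve on a single fit by only a constant factor in the worst case. We illustrate the gap on sparse correlation matrices, where the minimax rate is $n^{-1/3}$ and the polynomial-time rate is $n^{-1/4}$.

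## 1 Introduction

Birgé and Massart [1] analysed least squares over classes whose metric entropy grows like $\delta^{-\alpha}$. For $\alpha>2$, their bound on the squared error is $n^{-1/\alpha}$, which is slower than the minimax rate $n^{-2/(2+\alpha)}$ [2]. Least squares can be suboptimal even when the class is convex [3, 4]. It remains attractive because it is often a tractable program, whereas general minimax estimators search through exponentially large nets.

This raises two questions. First, if least squares over a convex class takes polynomial time, does some nearly minimax estimator take polynomial time too? Neykov [5] found the minimax rate of every bounded convex class but left tractability open. Kur, Putterman and Rakhlin [6] showed that the suboptimality of least squares is due to its bias, and proposed looking for efficient ways of removing it. Second, what can be gained by calling the solver many times with new targets and weights, as bootstrap bias correction, bagging and boosting do?

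Under the planted clique conjecture, the answer to the first question is no. The reason is that a standard semidefinite relaxation has far smaller entropy than its Gaussian width suggests, so it is easy to optimize over and statistically small at once. The answer to the second question is that, in the worst case, refitting helps only when we can afford to enumerate a net.

**Contributions** We prove a polynomial gap between the minimax risk and the polynomial-time risk, for explicit tractable convex classes and every $\alpha>2$ (Theorem 3.3). For $\alpha\in(2,3]$ and $\alpha=4$, the lower bound reaches the Birgé–Massart exponent. We also give the unconditional trade-off between risk and number of refits (Theorem 3.4).

## 2 Preliminaries

**Convex Classes** We use a fixed design and identify a function with its $n$ values. Given a compact convex set $F\subset\mathbb R^n$, we observe
$$Y=\theta+\xi,\qquad \theta\in F,\quad \xi\sim\mathcal N(0,I_n).$$
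Write $\|x\|_n^2=\frac1n\sum_i x_i^2$. The risk of $\hat\theta$ is $\sup_{\theta\in F}\mathbb E\|\hat\theta-\theta\|_n^2$, and the minimax risk is its infimum over estimators.

The entropy $H(\delta,F)$ is the logarithm of the least number of $\|\cdot\|_n$-balls of radius $\delta$ that cover $F$. We define $H_\infty$ likewise with the maximum norm, so $H\le H_\infty$. We write $B_p$ for the unit ball of $\ell_p^n$, and $\varphi,\Phi$ for the standard normal density and distribution function. Constants $c,C>0$ may depend on $\alpha$.

**Nets and Least Squares** We use two standard bounds. If every point of $F$ is within $\delta$ of a finite set $N$, then the point of $N$ closest to $Y$ has
$$\text{risk}\le C\Big(\delta^2+\frac{\log(2|N|)}{n}\Big).\tag{1}$$
The least squares estimator is the projection of $Y$ on $F$. It satisfies $\|\hat\theta-\theta\|_2^2\le\langle\xi,\hat\theta-\theta\rangle$, so it has
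$$\text{risk}\le \frac1n\,\mathbb E\sup_{f\in F}\langle\xi,f\rangle.\tag{2}$$
Suppose that $H(\delta,F)\le\delta^{-\alpha}$ for all $\delta$, where $\alpha>2$. Then (1) bounds the minimax risk by $Cn^{-2/(2+\alpha)}$. Dudley's integral, truncated at $n^{-1/\alpha}$, bounds (2) by $Cn^{-1/\alpha}$.

**Planted Clique** We need only a weak form of the conjecture [7, 8, 9]. For every rational $b\in(0,1/2)$, no randomized polynomial-time test distinguishes the following two graphs with both error probabilities tending to zero: $G(d,1/2)$, and $G(d,1/2)$ with a clique added on a uniformly random set of $\lfloor d^b\rfloor$ vertices.

Polynomial-time estimators may be randomized and read $Y$ to polynomially many bits. Our reduction samples from explicit one-dimensional densities. This can be done to that precision with negligible total variation error, as in [8], so we describe it with real numbers.

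## 3 Method

Section 3.1 constructs the hard classes, and Algorithm 1 turns any good estimator for them into a clique detector. Section 3.2 treats refitting, for which Algorithm 2 gives the upper bound. Earlier work is discussed in Appendix A.

### 3.1 Computational Hardness

**A Tractable Class with Small Entropy** Let $d\ge8$ and $n=\binom d2$, and index coordinates by pairs $i<j$. For a rational $\beta\in(0,1)$, put
$$\mu=d^{-\beta},\qquad a=\mu d^{3/2},\qquad \tau=\max\{1,\mu\sqrt d\}.$$
Call a symmetric $d\times d$ matrix $\Theta$ *admissible* if
$$\Theta\succeq0,\qquad \operatorname{tr}\Theta\le a,\qquad \max_i\Theta_{ii}\le\tau,\qquad \max_{i<j}|\Theta_{ij}|\le1,\qquad \frac1n\sum_{i<j}|\Theta_{ij}|\le\mu.$$
The class $F_{d,\beta}\subset[-1,1]^n$ consists of the vectors $(\Theta_{ij})_{i<j}$ with $\Theta$ admissible.

Least squares over this class is a semidefinite program. The admissible matrices lie in a ball of radius $a$ and contain a ball of inverse polynomial radius around $\frac\mu2I$. Hence the ellipsoid method solves the program to exponential accuracy in polynomial time.

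To bound its risk, arrange $\xi$ in a symmetric matrix $W$ with zero diagonal. Then $\langle\xi,\theta\rangle\le\frac a2\|W\|_{\rm op}$ and $\mathbb E\|W\|_{\rm op}\le C\sqrt d$. By (2), the risk of least squares is at most $C\mu$. The next lemma shows that much better estimators exist (see Appendix B for the proof).

**Lemma 3.1.** *We have $H(\delta,F_{d,\beta})=0$ for $\delta\ge\sqrt\mu$. For every $\delta>0$,*
$$H(\delta,F_{d,\beta})\le C\log d\cdot\min\Big\{\frac{d^2\mu^3}{\delta^3},\ \frac{d\tau^2\mu^2}{\delta^4}\Big\}.$$

By (1), the minimax risk is at most $\mu^{6/5}$ up to logarithmic factors. When $\beta\le1/2$, this improves to $\mu^{4/3}$.

**Beating Least Squares Detects Cliques** For $S\subset[d]$, let $v(S)\in\{0,1\}^n$ indicate the pairs inside $S$. Algorithm 1 hides the unknown clique among cliques of its own. The estimator cannot tell which one matters, so an estimator that is accurate overall is accurate on that one. The parameters $k,r,h$ and the densities $p_0,p_1$ are given in Appendix B, along with the proof of the next lemma.

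> **Algorithm 1** Detecting a Planted Clique with an Estimator $\hat\theta$
>
> 1. For each pair $ij$, draw $X_{ij}$ from $p_1$ if $ij$ is an edge and from $p_0$ otherwise.
> 2. Draw $Z\sim\mathcal N(0,I_n)$ and independent uniform $k$-sets $S_2,\dots,S_r\subset[d]$.
> 3. Set $Y\gets(X+Z)/\sqrt2+h\sum_{l=2}^rv(S_l)$ and $Y'\gets(X-Z)/\sqrt2$.
> 4. Set $T\gets\{ij:\hat\theta_{ij}(Y)\ge h/2\}$.
> 5. Report a clique if $\sum_{ij\in T}Y'_{ij}>\sqrt{|T|}\log d$.

**Lemma 3.2.** *Fix $\gamma>0$. If a polynomial-time estimator has risk at most $\mu d^{-\gamma}$ on $F_{d,\beta}$ for all large $d$, then the planted clique conjecture is false.*

To combine the lemmas, define
$$\kappa_\alpha=\begin{cases}1/\alpha,&2<\alpha\le3,\\ 2/(\alpha+3),&3<\alpha<4,\\ 2/(\alpha+4),&\alpha\ge4.\end{cases}$$
This is always smaller than the minimax exponent $2/(\alpha+2)$. It equals the least squares exponent $1/\alpha$ for $\alpha\in(2,3]$ and for $\alpha=4$.

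**Theorem 3.3.** *Let $\alpha>2$ and $\kappa>\kappa_\alpha$. There is a rational $\beta$ such that, for all large $d$, we have $H(\delta,F_{d,\beta})\le\delta^{-\alpha}$ for every $\delta>0$. Under the planted clique conjecture, no polynomial-time estimator has risk at most $n^{-\kappa}$ on these classes for all large $d$.*

*Proof.* Choose a rational $\beta$ with $2\kappa_\alpha<\beta<\min\{1,2\kappa\}$. The second claim is Lemma 3.2 with $\gamma<2\kappa-\beta$. For the first claim, we may assume $\delta<\sqrt\mu$.

Let $\alpha<4$ and $p=\min\{\alpha,3\}$. We have $H\le Cd^2\log d\,(\mu/\delta)^p$. For $\delta\ge\mu$, this follows from Lemma 3.1. For $\delta<\mu$, it follows from the bound $H\le n\log(2/\delta)$ for the cube. Therefore
$$\delta^\alpha H\le Cd^2\mu^{(\alpha+p)/2}\log d,$$
which tends to zero because $\beta>4/(\alpha+p)$.

For $\alpha\ge4$, the second bound in Lemma 3.1 gives
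$$\delta^\alpha H\le C\log d\cdot\max\{d\mu^{\alpha/2},\ d^2\mu^{(\alpha+4)/2}\}.$$
This tends to zero because $\beta>4/(\alpha+4)\ge2/\alpha$. ∎

### 3.2 Counting the Refits

A *refit* takes weights $w\in[0,\infty)^n$ and targets $z\in\mathbb R^n$, and returns a minimizer of $\sum_iw_i(f_i-z_i)^2$ over $f\in F$. This includes resampling and ridge penalties on the fitted values. A *$Q$-refit estimator* sees $Y$ and has unlimited computation and randomness. It accesses $F$ only through at most $Q$ adaptively chosen refits, and its risk is measured under the worst tie-breaking rule.

Let $\mathfrak F_\alpha$ be the family of compact convex sets $F\subset[-1,1]^n$ with $H_\infty(\delta,F)\le\delta^{-\alpha}$ for all $\delta$. Let $R_\alpha(n,Q)$ be the best risk that a $Q$-refit estimator can guarantee on all of $\mathfrak F_\alpha$.

**Theorem 3.4.** *Let $\alpha>2$ and $n,Q\ge2$. Define*
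$$\Psi(x)=\max\Big\{n^{-2/(2+\alpha)},\ \min\{n^{-1/\alpha},\,x^{-2/\alpha}\}\Big\}.$$
*Then*
$$c\,\Psi(\log Q\cdot\log n)\le R_\alpha(n,Q)\le C\,\Psi(\log Q/\log n).$$
*In particular, a single fit is optimal up to a constant whenever $Q\le\exp(\sqrt n/\log n)$.*

The upper bound is attained by either least squares or Algorithm 2. The refits in Algorithm 2 use only synthetic targets, so they can be run before $Y$ is observed. To *thin* a set in a given norm means to keep a maximal subset whose pairwise distances exceed $2\delta$.

> **Algorithm 2** Estimation by Refitting at Accuracy $\delta$
>
> 1. Set $m\gets\lceil15\delta^{-\alpha}\rceil$, and let $M$ be the least odd integer above $8\log n$.
> 2. Refit every data set of $m$ pairs $(i,z)$ with $i\in[n]$ and $z\in\delta\mathbb Z\cap[-1,1]$.
> 3. Thin these fits in the maximum norm, obtaining $P$.
> 4. Refit, with unit weights, the coordinatewise median of every $M$-tuple from $P$.
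> 5. Thin these fits in $\|\cdot\|_n$, obtaining $N$.
> 6. Return the point of $N$ closest to $Y$.

Refitting can also fail on classes whose minimax risk is parametric.

**Proposition 3.5.** *For every estimator that uses at most $e^{\sqrt n}$ refits, there is a symmetric convex body $F\subset\mathbb R^n$ on which it has risk at least $c/\sqrt n$, although the minimax risk is at most $2/n$. Moreover, $F\subset E\subset\sqrt2F$ for an ellipsoid $E$.*

Both results are proved in Appendix D.

## 4 Example

For $\beta=1/2$, the class consists of the off-diagonal parts of correlation matrices whose average absolute correlation is at most $d^{-1/2}$. All three rates can be identified.

| Estimator | Risk |
|---|---|
| Minimax | between $cn^{-1/3}$ and $C(\log n/n)^{1/3}$ |
| Least squares | at most $Cn^{-1/4}$ |
| Any polynomial-time estimator, under the conjecture | not $O(n^{-1/4-\gamma})$ for any $\gamma>0$ |

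The minimax upper bound follows from (1) and Lemma 3.1, which gives $H\le C\delta^{-4}\log d$. The last row is Lemma 3.2. The minimax lower bound is deferred to Appendix C.

## 5 Conclusions

Under the planted clique conjecture, convexity and an efficient least squares solver do not make minimax estimation efficient. In particular, no general polynomial-time debiasing method restores the minimax rate. Unconditionally, the Birgé–Massart rate is the best guarantee available from polynomially many refits, for every $\alpha>2$.

Our results concern fixed designs. For $\alpha\in(3,4)$ and $\alpha>4$, our explicit classes have a polynomial gap, but we do not know whether the exponent $\kappa_\alpha$ can be lowered to $1/\alpha$.

## A Related Work

**Efficient Minimax Estimation** Least squares is suboptimal for several natural convex classes [4, 10]. Efficient, nearly minimax replacements are known for symmetric polytopes with few facets [11] and for convex regression in fixed dimension [12]. Neykov [13] treats bodies of type 2, given a routine that approximately maximizes quadratic forms over the body. Proposition 3.5 shows that a least squares solver cannot replace that routine, even for bodies close to an ellipsoid.

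**Computational Gaps** Gaps are known for sparse PCA [7], submatrix problems [8, 9] and graphon estimation [14]. Those parameter sets are not convex, and passing to the convex hull does not give a tractable least squares problem. Chandrasekaran and Jordan [15] and Oymak et al. [16] quantify what is lost by optimizing over a tractable relaxation. Our classes are such relaxations, of the kind introduced in [17]. The difference is that we take the relaxation as the parameter set and show that its own minimax risk is small.

**Techniques** The conversion of edges to Gaussians follows [8], and the splitting into two independent copies follows [9]. One part of Lemma 3.1 uses hyperplane rounding [18]. Hiding a spike from an oracle is a classical device for diameter lower bounds [19], and Hazan and Koren [20] prove lower bounds for online learning with an optimization oracle. Our spike must also stay hidden from an algorithm that observes a noisy copy of it. The tail bound in Lemma D.1 follows [21]. Algorithm 2 adapts the compression argument of [22], with medians as in [23].

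## B Proofs

### Proof of Lemma 3.1

Every $\theta\in F_{d,\beta}$ has $\|\theta\|_n^2\le\frac1n\sum|\theta_{ij}|\le\mu$, which proves the first claim. We may now assume $\delta<\sqrt\mu$.

**The bound with $\delta^{-4}$.** Raise every diagonal entry of an admissible $\Theta$ to $\tau$, and let $\zeta\in\{\pm1\}^d$ be the signs of a draw from $\mathcal N(0,\Theta)$. Grothendieck's identity gives
$$\Theta_{ij}=\tau\sin\big(\tfrac\pi2\,\mathbb E\zeta_i\zeta_j\big).$$
Take $m$ independent copies of $\zeta$. By Hoeffding's inequality, the average of $\zeta_i\zeta_j$ is further than $2\sqrt{\log d/m}$ from its mean with probability at most $2d^{-2}$. Since $2n<d^2$, some realization is this accurate for all pairs. That $d\times m$ sign matrix determines every $\theta_{ij}$ to within $\eta=\pi\tau\sqrt{\log d/m}$.

Two members of the class assigned to the same sign matrix satisfy
$$\|\theta-\theta'\|_n^2\le\|\theta-\theta'\|_\infty\cdot\tfrac1n\|\theta-\theta'\|_1\le4\eta\mu.$$
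This is at most $\delta^2$ for $m=\lceil16\pi^2\tau^2\mu^2\delta^{-4}\log d\rceil$. The quantity inside the ceiling exceeds one, so $H\le dm\log2\le Cd\tau^2\mu^2\delta^{-4}\log d$.

**The bound with $\delta^{-3}$.** We first cover low-rank factors. For $1\le\rho\le d$, let $\mathcal V_\rho$ be the set of $V\in\mathbb R^{d\times\rho}$ with $VV^\top\preceq\Theta$ for some admissible $\Theta$. Let $G$ be a standard Gaussian $d\times\rho$ matrix with rows $g_i$. Since $\sum_{i\ne j}|\Theta_{ij}|\le a\sqrt d$, every $V\in\mathcal V_\rho$ satisfies
$$\frac{\langle G,V\rangle^2}{\rho}\le\|G^\top V\|_F^2\le\langle GG^\top,\Theta\rangle\le a\max_i\|g_i\|_2^2+a\sqrt d\max_{i\ne j}|\langle g_i,g_j\rangle|.$$
By Bernstein's inequality, the two maxima have expectations at most $C\rho\log d$ and $C\sqrt\rho\log d$. Using $\rho\le d$, we get
$$\Big(\mathbb E\sup_{V\in\mathcal V_\rho}\langle G,V\rangle\Big)^2\le Ca\sqrt d\,\rho^{3/2}\log d.$$
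Sudakov's inequality bounds the logarithm of the size of a $t$-separated set by $Ct^{-2}$ times its squared Gaussian width. Hence every subset of $\mathcal V_\rho$ contains a Frobenius $t$-net of itself with log-size at most
$$Ca\sqrt d\,\rho^{3/2}\,t^{-2}\log d.\tag{3}$$

Now fix $\varepsilon>0$ and put $\lambda_j=2^j\varepsilon^2/a$ for $j\ge0$. Split the spectral decomposition of an admissible $\Theta$ into bands. The eigenvalues at most $\lambda_0$ contribute a matrix of squared Frobenius norm at most $\lambda_0a=\varepsilon^2$.

At most $\rho_j=\min\{d,\lfloor a/\lambda_j\rfloor\}$ eigenvalues lie in $(\lambda_j,2\lambda_j]$. Discard the bands with $\rho_j=0$. After padding with zero columns, band $j$ has the form $VV^\top$ with $V\in\mathcal V_{\rho_j}$ and $\|V\|_{\rm op}^2\le2\lambda_j$. Take a net of the set of such $V$ with radius $t_j=2^{-j/8}\varepsilon/\sqrt{\lambda_j}$. The nearest net point $V'$ satisfies
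$$\|VV^\top-V'V'^\top\|_F\le2\sqrt{2\lambda_j}\,t_j\le3\cdot2^{-j/8}\varepsilon.$$
Summing over bands approximates $\Theta$ to within $C\varepsilon$. By (3), the logarithm of the number of possible sums is at most
$$Ca\sqrt d\log d\sum_{j\ge0}\Big(\frac a{\lambda_j}\Big)^{3/2}\frac{2^{j/4}\lambda_j}{\varepsilon^2}=\frac{Ca^3\sqrt d\log d}{\varepsilon^3}\sum_{j\ge0}2^{-j/4}.$$
Take $\varepsilon=c\delta d$, so that the error in $\|\cdot\|_n$ is at most $\delta$. Since $a^3\sqrt d=\mu^3d^5$, the bound follows. ∎

### Proof of Lemma 3.2

We may decrease $\gamma$ so that it is rational and smaller than $\beta$. Let $d$ be large, and put
$$k=\lfloor d^{1/2-\gamma/4}\rfloor,\qquad r=\lfloor\mu d\rfloor,\qquad h=1/\log d.$$

**From edges to Gaussians.** Let $\psi$ be the density of $\mathcal N(\sqrt2h,1)$. Put $q=\min\{\psi,\frac32\varphi\}$ and $z=\int q$. Then
$$1-z\le\mathbb P_\psi\big(\psi>\tfrac32\varphi\big)\le\exp(-c\log^2d).$$
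Define $p_1=q/z$ and $p_0=2\varphi-p_1$. Both are densities because $z\ge3/4$. Both are at most $2\varphi$, so they can be sampled by rejection. Their average is $\varphi$, and $p_1$ is within $1-z$ of $\psi$ in total variation.

**No clique.** Here $X\sim\mathcal N(0,I_n)$, so $Y'$ is standard normal and independent of $T$. Algorithm 1 reports a clique with probability at most $\Phi(-\log d)\to0$.

**A clique on $S_1$.** At a total variation cost of $k^2(1-z)\to0$, we may replace $p_1$ by $\psi$ on the pairs inside $S_1$. We then have
$$Y=\theta+\xi,\qquad Y'=hv(S_1)+\xi',\qquad\theta=h\sum_{l=1}^rv(S_l),$$
where the $r$ sets and the standard normal vectors $\xi,\xi'$ are all independent.

Let $\mathcal E$ be the event that $\Theta=h\sum_l\mathbf 1_{S_l}\mathbf 1_{S_l}^\top$ is admissible. This matrix is always positive semidefinite, has trace $hrk\le a$, and satisfies $\sum_{i<j}\Theta_{ij}=hr\binom k2\le\mu n$.

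The number of sets containing a given vertex is binomial with mean at most $\tau$. The number containing a given pair is binomial with mean at most one. By the Chernoff bound, these counts exceed $\tau\log d$ and $\log d$, respectively, with probability at most $(e/\log d)^{\log d}$. A union bound gives $\mathbb P(\mathcal E)\to1$.

Write $\Delta=\hat\theta(Y)-\theta$. The assumed risk bound gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Delta\|_2^2\big]\le n\mu d^{-\gamma}\le rd^{1-\gamma}.$$
Permuting the sets changes neither their joint law, nor $\Delta$, nor $\mathcal E$. On $\mathcal E$, each pair lies in at most $1/h$ sets. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{ij\subset S_1}\Delta_{ij}^2\Big]=\frac1r\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{l=1}^r\sum_{ij\subset S_l}\Delta_{ij}^2\Big]\le\frac{d^{1-\gamma}}h.$$
Since $d^{1-\gamma}=o(h^3k^2)$, Markov's inequality shows that, with probability tending to one,
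$$\|\Delta\|_2^2\le\frac{rh^2k^2}8\qquad\text{and}\qquad\sum_{ij\subset S_1}\Delta_{ij}^2\le\frac{h^2k^2}{20}.$$

A pair in $T$ that lies in none of the sets has $|\Delta_{ij}|\ge h/2$. So does a pair inside $S_1$ that is missing from $T$. Therefore $|T|\le rk^2$, and $T$ contains at least $\binom k2-k^2/5\ge k^2/4$ pairs inside $S_1$.

Given the sets and $\hat\theta$, the statistic $|T|^{-1/2}\sum_TY'_{ij}$ is normal with unit variance. On the event above, its mean is at least
$$\frac{hk}{4\sqrt r}\ge\frac{c\,d^{\beta/2-\gamma/4}}{\log d}.$$
This grows faster than $\log d$, so Algorithm 1 reports a clique with probability tending to one. ∎

## C Details of the Example

We prove the minimax lower bound for $\beta=1/2$. Let $\rho=\lfloor d^{1/3}\rfloor$ and $t=1/40$. Form $\lfloor d/(2\rho^2)\rfloor$ disjoint blocks of $2\rho^2$ vertices.

In each block, $\rho^2$ *anchor* vertices receive the standard basis vectors of $\mathbb R^\rho$, each used $\rho$ times. The other $\rho^2$ vertices are *free* and receive independent uniform vectors from $\{\pm\rho^{-1/2}\}^\rho$. Let $\Theta$ be $t$ times the Gram matrix within each block, and zero elsewhere. It depends on at least $d\rho/4$ random signs.

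Each row has expected off-diagonal $\ell_1$ norm at most $2t\rho^{3/2}$, so $\mathbb E\frac1n\|\theta\|_1\le\mu/10$. The other constraints always hold. Thus $\Theta$ is admissible with probability at least $0.9$.

Flipping one sign changes $\rho$ entries by $2t/\sqrt\rho$ and at most $\rho^2$ entries by $2t/\rho$. It therefore moves $\theta$ by at most $\sqrt8\,t$ in $\ell_2$. Even given all the other signs, any guess of this sign errs with probability at least $\Phi(-\sqrt2t)\ge0.3$.

Given an estimator, guess each sign from the average of its $\rho$ estimated anchor entries. A wrong guess costs at least $t^2$ in squared error, and different signs use disjoint entries. The fraction of wrong guesses, multiplied by the indicator that $\Theta$ is admissible, has expectation at least $0.2$. Hence the risk is at least $0.2\,t^2d\rho/(4n)\ge cn^{-1/3}$. ∎

## D Details on Counting the Refits

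### D.1 The Upper Bound in Theorem 3.4

Let $1/n\le\delta\le1$. Fix $f\in F$ and a cover of $F$ by at most $\exp(\delta^{-\alpha})$ maximum-norm balls of radius $\delta$. We show that Algorithm 2 produces a point close to $f$.

Let $\nu$ be any distribution on $[n]$. Call a centre $x$ of the cover *bad* if $\nu(|x-f|>9\delta)>1/4$. Draw $m$ indices from $\nu$. For a bad centre, Hoeffding's inequality shows that $|x-f|>9\delta$ on more than $1/16$ of the sample, except with probability $\exp(-9m/128)$. Since $9m/128>\delta^{-\alpha}$, some sample has this property for all bad centres.

Label this sample by $f$, rounded towards zero to $\delta\mathbb Z$. Step 2 refits this data set and obtains some $g\in F$. Both $f$ and $g$ have root mean squared residual at most $\delta$ on the sample, so $|g-f|>8\delta$ on at most $1/16$ of it. A centre within $\delta$ of $g$ is therefore not bad, which gives $\nu(|g-f|>10\delta)\le1/4$. After thinning, some $g'\in P$ satisfies
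$$\nu(|g'-f|>12\delta)\le1/4.$$

This holds for every $\nu$. By the minimax theorem, there is a distribution on $P$ under which each coordinate is off by more than $12\delta$ with probability at most $1/4$. For the median of $M$ independent draws, this probability is at most $e^{-M/8}<1/n$. Hence some median is within $12\delta$ of $f$ in every coordinate. Projection on $F$ does not increase its $\|\cdot\|_n$-distance to $f$, so $N$ contains a point within $14\delta$ of $f$.

Both $P$ and $N$ lie in $F$ and have at most one point in each ball of the cover. By (1), the risk is at most $C(\delta^2+\delta^{-\alpha}/n)$. The number of refits is at most
$$(3n/\delta)^m+\exp(M\delta^{-\alpha})\le\exp(C_0\delta^{-\alpha}\log n).$$
Take $\delta=\max\{(C_0\log n/\log Q)^{1/\alpha},\,n^{-1/(2+\alpha)}\}$. Run Algorithm 2 if $\delta^2\le n^{-1/\alpha}$, and least squares otherwise. This proves the upper bound. ∎

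### D.2 Hiding a Spike

**Lemma D.1.** *Let $0<\varepsilon\le1/2$, $L=\log(20Q)$ and $D=2\varepsilon(B_\infty\cap\sqrt LB_2)$. Let $u$ be uniform on $\{\pm1\}^n$ and $Y=\varepsilon u+\xi$. Let $A$ be a multiple of $B_p$, for some $p\ge1$, with $\mathbb P(\varepsilon^2Y\in A)\ge0.95$. For a compact convex set $F_0\supset A+D$, put*
$$F_u=\operatorname{conv}\big(F_0\cup\{\pm\varepsilon u\}\big).$$
*Then every $Q$-refit estimator has risk at least $\varepsilon^2/5$ on some $F_u$.*

*Proof.* Write $\sigma_K(g)=\sup_{f\in K}\langle g,f\rangle$. A point $f\in K$ solves a refit over $K$ if and only if $\langle g,f\rangle=\sigma_K(g)$, where $g_i=w_i(z_i-f_i)$. A solution over $F_0$ therefore remains a solution over $F_u$ whenever
$$\varepsilon|\langle g,u\rangle|\le\sigma_{F_0}(g).\tag{4}$$
Let the solver for $F_0$ return the solution of least norm. Let the solver for $F_u$ return the same point whenever it is a solution.

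Run the estimator on $Y$ with the solver for $F_0$, and condition on $Y$ and the internal randomness. This fixes the vectors $g$ of all its refits. The signs $u_i$ remain independent, with means $\bar u_i=\tanh(\varepsilon Y_i)$. If $\varepsilon^2Y\in A$, then $\pm\varepsilon\bar u\in A$, so $\varepsilon|\langle g,\bar u\rangle|\le\sigma_A(g)$.

By duality, we can write $g=g'+g''$ with $\sigma_D(g)=2\varepsilon(\|g'\|_1+\sqrt L\|g''\|_2)$. We always have $|\langle g',u-\bar u\rangle|\le2\|g'\|_1$. By Hoeffding's inequality, $|\langle g'',u-\bar u\rangle|\le2\sqrt L\|g''\|_2$ except with probability $2e^{-2L}$. Together these bounds give (4).

Since $2Qe^{-2L}\le0.05$, inequality (4) holds for all refits with overall probability at least $0.9$. On this event, the runs with $F_0$ and $F_u$ coincide.

The output of the run with $F_0$ depends on $u$ only through $Y$, so its expected fraction of wrong signs is at least $\Phi(-\varepsilon)\ge0.3$. For the run with $F_u$, this expected fraction is therefore at least $0.2$. Each wrong sign costs at least $\varepsilon^2$ in squared error. Averaging over $u$ completes the proof. ∎

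### D.3 The Lower Bound in Theorem 3.4

Put $s=1/9$, $A=sn^{-1/(2\alpha)}B_{2\alpha}$ and $F_0=A+D$. Take
$$\varepsilon^2=c\min\{n^{-1/\alpha},\ (\log Q\cdot\log n)^{-2/\alpha}\}.$$
By Markov's inequality, $\|Y\|_{2\alpha}\le Cn^{1/(2\alpha)}$ with probability at least $0.95$. For small enough $c$, Lemma D.1 therefore applies, and also
$$(2\varepsilon)^\alpha L\log(2n+1)\le s^\alpha.\tag{5}$$
In particular $2\varepsilon\le s$, so $F_u\subset[-1,1]^n$. We now check its entropy.

Rounding towards zero to $\eta\mathbb Z$ maps $RB_p$ to multiples of integer vectors with $\ell_1$ norm at most $J=\lfloor(R/\eta)^p\rfloor$. There are at most $\binom{2n+J}{J}$ such vectors. For positive integers $x,y$, we have
$$\log\binom{x+y}{x}\le x\log(1+y/x)+y\log(1+x/y)\le2\sqrt{xy}.$$
Consequently,
$$H_\infty(\eta,RB_p)\le\min\big\{3\sqrt{nJ},\ J\log(2n+1)\big\}.$$

The set $F_u$ lies in the sum of $A$, $D$ and the segment $[-\varepsilon u,\varepsilon u]$. We bound the three entropies at scale $\eta$.

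- For $A$, the first bound gives $3(s/\eta)^\alpha$.
- For $D$, one ball suffices if $\eta\ge2\varepsilon$. Otherwise $J\le(2\varepsilon/\eta)^2L\le(2\varepsilon/\eta)^\alpha L$, and the second bound with (5) gives $(s/\eta)^\alpha$.
- For the segment, the entropy is at most $\log\lceil\varepsilon/\eta\rceil\le(s/\eta)^\alpha$.

Thus $H_\infty(3\eta,F_u)\le5(s/\eta)^\alpha\le(3\eta)^{-\alpha}$. It follows that $F_u\in\mathfrak F_\alpha$ and $R_\alpha(n,Q)\ge\varepsilon^2/5$.

The remaining term of $\Psi$ is the classical minimax bound. Take $m=\lfloor n^{\alpha/(2+\alpha)}\rfloor$ blocks of $\lfloor n/m\rfloor$ coordinates and $\varepsilon_0=n^{-1/(2+\alpha)}$. Consider the vectors that are constant on blocks, bounded by $\varepsilon_0$, and zero elsewhere. Their entropy is at most $m\log\lceil\varepsilon_0/\delta\rceil\le\delta^{-\alpha}$. If the block values are independent and uniform on $\{\pm\varepsilon_0\}$, each sign is missed with probability at least $\Phi(-\sqrt2)$. The blocks cover at least half of the coordinates, so the risk is at least $c\varepsilon_0^2$. ∎

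### D.4 Proof of Proposition 3.5

Apply Lemma D.1 with $F_0=B_2$, $A=\frac12B_2$ and $\varepsilon^2=c/\sqrt n$. Since $L\le4\sqrt n$, a small enough $c$ gives both $D\subset\frac12B_2$ and $\mathbb P(\varepsilon^2Y\in A)\ge0.95$. The estimator therefore has risk at least $\varepsilon^2/5$ on some $F_u$.

Every point of $F_u$ is within Euclidean distance one of the line spanned by $u$. Projecting $Y$ on this line has risk at most $2/n$. Finally, the ellipsoid $E$ with semi-axis $\max\{1,\varepsilon\sqrt n\}$ along $u$ and unit semi-axes elsewhere satisfies $F_u\subset E\subset\sqrt2F_u$. ∎
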